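# A Short Proof of the Sample Complexity Bound for Opinion Formation in Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose each member of a community fits a linear model to private data and then compromises with their neighbors. How much data must be handed out before everyone ends up with an accurate model? Liu, Rajaraman, Sundaram, Vullikanti, Wasim and Xu showed that a convex program determines the answer up to constant factors. Their proof quotes a least-squares risk bound of Mourtada, which rests on a PAC-Bayesian analysis of the smallest eigenvalue of a random matrix.

We give a short, self-contained proof under the same assumptions. Its main step is a recursion showing that each additional sample buys a fixed fraction of a moment of the regression error. The recursion needs only Jensen's inequality and the fact that leverage scores sum to the dimension. We also correct one clause of the original statement: in dimension $k$, its floor of $k$ samples per agent is too small, while $(1+\delta)k$ works for every fixed $\delta>0$.

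## 1 Introduction

An agent who listens to its neighbors benefits from their data, so a well-connected community should need fewer samples than a collection of isolated learners. Liu et al. (2023) made this precise by letting the opinions in a classical opinion formation game be regression models. Their central result, Theorem 4 of their paper, characterizes the total number of samples required on an arbitrary network.

The network part of that result is a variance calculation. The hard part is showing that least squares with $m$ samples has *expected* error $O(k/m)$, with a constant independent of $k$, when the covariates satisfy only an anti-concentration condition. Rare, nearly singular datasets could dominate this expectation, so a high-probability bound does not suffice. We prove the estimate directly, along with every other step of the theorem.

### 1.1 Problem formulation

We use the model of Liu et al. The agents $[n]=\{1,\dots,n\}$ are the nodes of a graph $G$. Agent $i$ has neighborhood $N(i)$, degree $d_i$, and influence factors $v_{ij}\ge0$ for $j\in N(i)$. We do not require $v_{ij}=v_{ji}$.

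Agent $i$ receives $m_i\ge k$ samples $(x,y)$. All covariates $x\in\mathbb R^k$ are drawn independently from a distribution $D$, and $y=x^\top\theta^*+\eta$. Given the covariates, the noise terms are independent, with mean zero and variance at most $\sigma^2$, where $\sigma>0$. The law of a noise term may depend on its agent and its covariate.

The agent computes its least-squares estimate $\bar\theta_i$ and then plays the game of Section 2, ending with the model $\theta_i^{eq}$. Its loss is

$$L(\theta_i^{eq})=\sup\ \mathbb E\big[(x^\top\theta_i^{eq}-x^\top\theta^*)^2\big].$$

The supremum is over admissible noise laws, and the expectation is over all datasets and a fresh $x\sim D$. The ***total sample complexity*** $TSC(G,\boldsymbol v,k,\epsilon)$ is the least value of $\sum_i m_i$ over integers $m_i\ge k$ for which every agent has loss at most $\epsilon$.

### 1.2 Overview of results

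**An elementary error bound.** Lemma 2 bounds a moment of the regression error for $m$ samples by a lower moment for $m-1$ samples. A constant number of applications leads from the zeroth moment, which equals $1$, to the first moment, which is $O(k/m)$. No concentration inequality, covering argument or PAC-Bayesian bound is used.

**Tight bounds on TSC.** Theorem 4 recovers the characterization of Liu et al. for all graphs, influence factors, dimensions and accuracies, with explicit constants. Proposition 5 shows that our one change to its statement is necessary.

**Degree bounds without duality.** Liu et al. also bound their convex program in terms of node degrees, using its Lagrangian dual. Theorem 6 obtains the same bounds from a single matrix identity.

All proofs appear in full in the appendices. Appendices A and B.1–B.3 make up the proof of the main theorem.

### 1.3 Related Work and Comparisons

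**Opinion formation and model sharing.** The dynamics originate with DeGroot (1974) and Friedkin and Johnsen (1990), and the game is that of Bindel, Kleinberg, and Oren (2015). Donahue and Kleinberg (2021) computed the errors of weighted averages of local models. From Liu et al. we keep the reduction to a single agent, which consists of adding variances and rescaling the convex program. What we replace is the regression bound underneath it.

**Expected risk of least squares.** The closest work is Mourtada (2022). He expresses the risk as the expected trace of an inverse Gram matrix and relates it to leverage scores. Our lower bound is his Corollary 1, and we repeat its short proof.

For the upper bound, he controls the entire lower tail of the smallest eigenvalue once $m$ exceeds a sufficiently large multiple of $k$. This refines the PAC-Bayesian method of Oliveira (2016) with non-Gaussian smoothing. That eigenvalue estimate gives information that our argument does not, but the present problem needs only the trace. We show that leverage scores bound the trace from above as well.

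**Rank-one updates.** Following the trace of an inverse one vector at a time is the method of Batson, Spielman, and Srivastava (2012). Srivastava and Vershynin (2013) and Yaskov (2014) applied it to random matrices, using a moving barrier to bound the smallest eigenvalue. Our inequality (3) is a negative-moment analogue of Lemma 2.5 of Srivastava and Vershynin. Averaging over a deleted row with the help of leverage scores is familiar from subset selection and volume sampling (Avron and Boutsidis 2013; Dereziński and Warmuth 2018). We are not aware of an earlier appearance of the recursion in Lemma 2.

## 2 The Opinion Formation Game

Agent $i$ chooses $\theta_i$ to minimize

$$\|\theta_i-\bar\theta_i\|^2+\sum_{j\in N(i)}v_{ij}\|\theta_i-\theta_j\|^2 .$$

Let $W$ be the identity plus the weighted Laplacian, so that

$$(Wy)_i=y_i+\sum_{j\in N(i)}v_{ij}(y_i-y_j).$$

The following standard fact is proved in Appendix A.

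**Lemma 1 (Equilibrium).** *The matrix $W$ is invertible. The entries $a_{ij}=(W^{-1})_{ij}$ are nonnegative and satisfy $\sum_j a_{ij}=1$. The game has exactly one Nash equilibrium, namely $\theta_i^{eq}=\sum_j a_{ij}\bar\theta_j$.*

## 3 Total Sample Complexity of Opinion Formation

We work under the two assumptions of Liu et al.

**Assumption 1 (non-degeneracy).** *Every linear hyperplane has probability zero under $D$.*

Thus any $k$ independent covariates span $\mathbb R^k$ almost surely, since each one avoids the span of its predecessors. The second-moment matrix $\Sigma=\mathbb E[xx^\top]$, which is taken to be finite, is also invertible. Put $z=\Sigma^{-1/2}x$, so that $\mathbb E[zz^\top]=I$.

**Assumption 2 (small-ball condition).** *There are $C\ge1$ and $\gamma\in(0,1]$ such that $\mathbb P(|u^\top z|\le t)\le(Ct)^\gamma$ for all unit vectors $u$ and all $t>0$.*

For $\delta\in(0,1]$ we use the constants

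$$r=\lceil 4/\gamma\rceil,\qquad \beta=1/r,\qquad K=2C^{2\beta},\qquad B_\delta=\big\lceil 2C^2(8/\delta)^r\big\rceil .$$

None of them depends on $G$, $\boldsymbol v$, $k$ or $\epsilon$.

### 3.1 Derivation of error bounds

Let $z_1,z_2,\dots$ be independent copies of $z$. For $m\ge k$ define

$$A_m=\sum_{j=1}^m z_jz_j^\top,\qquad T_m=\operatorname{tr}A_m^{-1}.$$

As we check in Appendix B.2, an isolated agent with $m$ samples has loss $\sigma^2\,\mathbb E T_m$. The next lemma is our main tool for bounding it.

**Lemma 2 (One more sample, a higher moment).** *For every $m>k$ and $p\ge0$,*

$$\mathbb E\,T_m^{\,p+\beta}\ \le\ \frac{Km}{m-k}\Big(\frac km\Big)^{\beta}\ \mathbb E\,T_{m-1}^{\,p}.$$

Apply the lemma $r$ times, starting from $p=0$. The exponent rises to $1$, and the $r$ factors of order $(k/m)^{1/r}$ multiply to order $k/m$. This gives the upper bound below.

**Theorem 3 (Generalization error).** *If $m_j\ge k$ for all $j$, then every agent $i$ satisfies*

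$$L(\theta_i^{eq})\ \ge\ \sigma^2k\sum_j\frac{a_{ij}^2}{m_j-k+1}\ \ge\ \sigma^2k\sum_j\frac{a_{ij}^2}{m_j}.$$

*If $\delta\in(0,1]$ and $m_j\ge\max\{B_\delta,(1+\delta)k\}$ for all $j$, then also*

$$L(\theta_i^{eq})\ \le\ B_\delta\,\sigma^2k\sum_j\frac{a_{ij}^2}{m_j}.$$

### 3.2 Total sample complexity

For $\epsilon>0$, the program of Liu et al. is

$$\min_{m\in(0,\infty)^n}\ \sum_i m_i\qquad\text{subject to}\qquad\sum_j\frac{a_{ij}^2}{m_j}\le\frac\epsilon k\quad\text{for all }i. \tag{1}$$

**Theorem 4 (Bounds on TSC).** *Under Assumptions 1 and 2, the following hold.*

*(a) Program (1) has a unique optimum $m^*$, and $\epsilon m_i^*/k$ does not depend on $k$ or $\epsilon$.*

*(b) For every $\delta\in(0,1]$, any integer allocation with*

$$m_i\ \ge\ \max\big\{B_\delta\lceil\sigma^2m_i^*\rceil,\ (1+\delta)k\big\}\quad\text{for all }i \tag{2}$$

*gives every agent loss at most $\epsilon$. The same holds with any feasible point of (1) in place of $m^*$.*

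*(c) We have $TSC(G,\boldsymbol v,k,\epsilon)=\Theta(\sum_i m_i^*+nk)$. More precisely,*

$$\max\Big\{\sigma^2\sum_i m_i^*,\ nk\Big\}\ \le\ TSC(G,\boldsymbol v,k,\epsilon)\ \le\ B_1\sigma^2\sum_i m_i^*+(B_1+2)\,nk .$$

**Remark.** Generalized linear regression, where $\mathbb E[y\mid x]=\phi(x)^\top\theta^*$, is covered by imposing the assumptions on $\phi(x)$ and using it as the covariate throughout.

Liu et al. state the allocation in (b) as $\max\{O(\lceil m_i^*\rceil),k\}$. If the hidden constant may depend on $k$, that version follows from (b), because $\lceil m_i^*\rceil\ge1$. With a constant independent of $k$ it is false, because the rate $k/m$ does not hold when $m$ is close to $k$. In fact no floor of the form $k+o(k)$ works, even for Gaussian data.

**Proposition 5 (The floor cannot be lowered).** *Let $D$ be the standard Gaussian distribution on $\mathbb R^k$, which satisfies both assumptions with $C=\gamma=1$. Let $f(k)\ge k$ be integers with $f(k)/k\to1$. For every integer $c\ge1$ and every $\epsilon>0$, there is a fixed network on which the allocation $m_i=\max\{c\lceil m_i^*\rceil,f(k)\}$ gives $L(\theta_i^{eq})\to\infty$ as $k\to\infty$.*

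## 4 Network Effects on Total Sample Complexity

With uniform influence, the optimum of (1) is controlled by the degrees. The next statement is Theorem 5 of Liu et al., with the floor corrected as above. Appendix C proves it directly from the constraints.

**Theorem 6 (Degree bounds).** *If all influence factors equal $\alpha\ge0$, then*

$$\max\Big\{\sum_i\frac1{(1+\alpha d_i)^2},\ 1\Big\}\ \le\ \frac\epsilon k\sum_i m_i^*\ \le\ \sum_i\frac{1+\alpha}{1+\alpha d_i}.$$

*Moreover, allocation (2) remains sufficient when $m_i^*$ is replaced by $\frac{1+\alpha}{1+\alpha d_i}\cdot\frac k\epsilon$.*

## 5 Discussion and future work

The loss at equilibrium depends on the covariates only through the trace of an inverse Gram matrix. Bounding a smallest eigenvalue requires control of all directions at once. Bounding the trace requires only the eigenvectors of a leave-one-out matrix, and these are independent of the omitted sample. This is why the small-ball condition can be applied directly.

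We have not optimized how $B_\delta$ grows as $\delta\to0$. The best growth rate matters for the *network gain* of Liu et al., which is defined through the difference $TSC-nk$. Theorem 4 determines the order of this difference when $\sigma^2\sum_i m_i^*\ge 2nk$. Determining it when $\sum_i m_i^*$ is much smaller than $nk$ is a natural next question.

## Appendix A: Proof for Section 2

**Proof of Lemma 1.** If $y_i$ is a smallest coordinate of $y$, then $(Wy)_i\le y_i$. Hence $Wy\ge0$ implies $y\ge0$, coordinatewise. Applying this to $\pm y$ shows that $W$ has trivial kernel. Applying it to the columns of $W^{-1}$ gives $a_{ij}\ge0$. Since $W\mathbf 1=\mathbf 1$, the rows of $W^{-1}$ sum to $1$.

Each agent's cost is strictly convex in its own model. A profile is therefore an equilibrium exactly when the first-order conditions $\sum_jW_{ij}\theta_j=\bar\theta_i$ hold for all $i$. ∎

## Appendix B: Proofs for Section 3

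### B.1 Proof of Lemma 2

**(i) Quadratic forms are rarely small.** For a unit vector $u$ and $s\ge1$, Assumption 2 gives

$$\mathbb P\big(|u^\top z|^{-2\beta}\ge C^{2\beta}s\big)\le s^{-\gamma r/2}\le s^{-2}.$$

Integrating the tail yields $\mathbb E|u^\top z|^{-2\beta}\le 2C^{2\beta}=K$.

For a fixed positive definite $M$, the ratio $z^\top Mz/\operatorname{tr}M$ is a convex combination of the numbers $(u^\top z)^2$, as $u$ runs over an orthonormal eigenbasis of $M$. Since $t\mapsto t^{-\beta}$ is convex,

$$\mathbb E\Big(\frac{\operatorname{tr}M}{z^\top Mz}\Big)^{\beta}\le K. \tag{3}$$

**(ii) Leverage scores sum to $k$.** Since $m>k$, each matrix $A_{-j}=A_m-z_jz_j^\top$ is almost surely positive definite. Put

$$T_{-j}=\operatorname{tr}A_{-j}^{-1},\qquad q_j=z_j^\top A_{-j}^{-1}z_j>0,\qquad h_j=z_j^\top A_m^{-1}z_j .$$

Multiplying $A_mA_{-j}^{-1}z_j=(1+q_j)z_j$ on the left by $z_j^\top A_m^{-1}$ gives $q_j=(1+q_j)h_j$. Thus $0<h_j<1$, and

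$$q_j=\frac{h_j}{1-h_j},\qquad\sum_{j=1}^m h_j=\operatorname{tr}(A_m^{-1}A_m)=k. \tag{4}$$

We have $(1-h)^\beta\ge1-h$ on $(0,1)$, and the function $(1-h)h^{-\beta}=h^{-\beta}-h^{1-\beta}$ is convex there. Jensen's inequality at the average value $k/m$ therefore gives

$$\sum_jq_j^{-\beta}\ \ge\ \sum_j(1-h_j)h_j^{-\beta}\ \ge\ (m-k)\Big(\frac mk\Big)^{\beta}. \tag{5}$$

**(iii) Leave one out.** From $A_m\succeq A_{-j}$ we get $T_m\le T_{-j}$. Multiplying (5) by $T_m^{p+\beta}$ gives

$$(m-k)\Big(\frac mk\Big)^{\beta}\,T_m^{\,p+\beta}\ \le\ \sum_{j=1}^m T_{-j}^{\,p}\Big(\frac{T_{-j}}{q_j}\Big)^{\beta}.$$

In the $j$th term, condition on all samples other than $z_j$ and apply (3) with $M=A_{-j}^{-1}$. The term has expectation at most $K\,\mathbb E T_{-j}^{\,p}=K\,\mathbb ET_{m-1}^{\,p}$. Summing over $j$ proves the lemma. All quantities are nonnegative, so no integrability assumption is needed. ∎

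### B.2 Proof of Theorem 3

Let $X_j$ be the matrix whose rows are the covariates of agent $j$, and let $\eta_j$ be its noise vector. By Lemma 1,

$$\theta_i^{eq}-\theta^*=\sum_ja_{ij}(\bar\theta_j-\theta^*)=\sum_ja_{ij}(X_j^\top X_j)^{-1}X_j^\top\eta_j .$$

Given the covariates, this vector has mean zero. Its covariance is at most $\sigma^2\sum_ja_{ij}^2(X_j^\top X_j)^{-1}$ in the semidefinite order, with equality when all noise variances are $\sigma^2$. Also, $\operatorname{tr}\big(\Sigma(X_j^\top X_j)^{-1}\big)$ has the law of $T_{m_j}$. Hence, with the convention $0\cdot\infty=0$,

$$L(\theta_i^{eq})=\sigma^2\sum_ja_{ij}^2\,\mathbb ET_{m_j}.$$

It remains to bound $\mathbb ET_m$.

**Lower bound** (following Mourtada). Let $m\ge k$ and use (4) with $m+1$ samples. By symmetry, $\mathbb Eh_{m+1}=k/(m+1)$. Since $\mathbb E[zz^\top]=I$ and $h/(1-h)$ is convex,

$$\mathbb ET_m=\mathbb Eq_{m+1}=\mathbb E\,\frac{h_{m+1}}{1-h_{m+1}}\ \ge\ \frac{k}{m-k+1}.$$

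**Upper bound.** Let $m\ge\max\{B_\delta,(1+\delta)k\}$. Then $m-k\ge\delta m/2$. Also $r\le\delta m/4$, because $B_\delta\ge4r/\delta$. So each $\ell\in\{m-r+1,\dots,m\}$ satisfies $\ell-k\ge\delta m/4$ and $\ell\ge m/2$. Apply Lemma 2 at these $r$ sample sizes, with $p=0,\beta,\dots,1-\beta$ in turn:

$$\mathbb ET_m\ \le\prod_{\ell=m-r+1}^m\frac{K\ell}{\ell-k}\Big(\frac k\ell\Big)^{\beta}\ \le\ \Big(\frac{4K}\delta\Big)^r\,\frac{2k}m\ \le\ B_\delta\,\frac km .$$

The last step uses $K^r=2^rC^2$. ∎

### B.3 Proof of Theorem 4

**(a)** The substitution $m_j=(k/\epsilon)y_j$ turns (1) into

$$\min_{y\in(0,\infty)^n}\ \sum_jy_j\qquad\text{subject to}\qquad\sum_j a_{ij}^2/y_j\le1\quad\text{for all }i, \tag{6}$$

which involves neither $k$ nor $\epsilon$.

The point $y=\mathbf 1$ is feasible. Every feasible point has $y_j\ge\max_ia_{ij}^2>0$, since $W^{-1}$ has no zero column. So the feasible points with $\sum_jy_j\le n$ form a nonempty compact set, and an optimum exists. If there were two distinct optima, their coordinatewise harmonic mean would be feasible and have a strictly smaller sum.

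**(b)** An allocation satisfying (2) has $m_j\ge\max\{B_\delta,(1+\delta)k\}$ and $m_j\ge B_\delta\sigma^2m_j^*$. By Theorem 3,

$$L(\theta_i^{eq})\le k\sum_j a_{ij}^2/m_j^*\le\epsilon .$$

Only the feasibility of $m^*$ was used.

**(c)** For the upper bound, apply (b) with $\delta=1$ and $m_i=B_1\lceil\sigma^2m_i^*\rceil+2k$, and sum over $i$.

For the lower bound, suppose that integers $m_i\ge k$ give every agent loss at most $\epsilon$. By Theorem 3, the point $(m_i/\sigma^2)_i$ is feasible for (1). Hence $\sum_im_i\ge\sigma^2\sum_im_i^*$. Clearly also $\sum_im_i\ge nk$. ∎

### B.4 Proof of Proposition 5

Take the $n$-clique with all influence factors equal to $1$. With $J$ the all-ones matrix, $W=(n+1)I-J$ and $W^{-1}=(I+J)/(n+1)$. So for every $i$,

$$\sum_ja_{ij}^2=s:=\frac{n+3}{(n+1)^2}.$$

By symmetry and uniqueness of the optimum, $m_i^*=sk/\epsilon$.

Fix $n$ so large that $s\le\epsilon/(2c)$. For $k\ge2c$ we have $c\lceil m_i^*\rceil\le k/2+c\le k$, so each agent receives $f(k)$ samples. Theorem 3 then gives

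$$L(\theta_i^{eq})\ \ge\ \frac{\sigma^2sk}{f(k)-k+1},$$

which tends to infinity with $k$. ∎

## Appendix C: Proof for Section 4

**Proof of Theorem 6.** We work with the rescaled program (6). Entry $(i,j)$ of $W^{-1}W=I$ reads

$$(1+\alpha d_j)\,a_{ij}=\mathbf 1\{i=j\}+\alpha\sum_{\ell\in N(j)}a_{i\ell}.$$

By Lemma 1, the right side is at most $1+\alpha$, and it is at least $1$ when $i=j$.

For the upper bound, put $y_j=(1+\alpha)/(1+\alpha d_j)$. Then $a_{ij}\le y_j$, so $\sum_ja_{ij}^2/y_j\le\sum_ja_{ij}=1$. Thus $y$ is feasible, and Theorem 4(b) gives the claim about allocations.

For the lower bounds, let $y$ be any feasible point. Constraint $i$ gives $y_i\ge a_{ii}^2\ge(1+\alpha d_i)^{-2}$. Finally, by Cauchy–Schwarz,

$$1=\Big(\sum_ja_{ij}\Big)^2\le\Big(\sum_j\frac{a_{ij}^2}{y_j}\Big)\Big(\sum_jy_j\Big)\le\sum_jy_j .$$

This proves both lower bounds. ∎
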